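\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\Cw}{C^{\mathrm{w}}}
\newcommand{\poly}{\mathrm{poly}(\Lambda)}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{How Far Spectral Broadening Can Beat $\log(1+\mathrm{SNR})$ in the Discretized Nonlinear Schr\"odinger Channel with Dispersion Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic nonlinear Schr\"odinger channel is discretized to $m$ equally noisy Fourier modes, of which the transmitter and the receiver use the same $n$. Without nonlinearity, the capacity is $\log(1+\snr)$ per transmitted mode. It is shown that with Kerr nonlinearity, for fixed $n$ and $m$ and every dispersion map, the high-power pre-log is at most $3/2$. This constant is best possible. Pre-logs arbitrarily close to $\frac32(1-\frac3n)$ are achievable if $m$ is large enough and the dispersion map, unrestricted in size and shape, is designed for the launch power. When the receiver sees all $m$ modes, the sharp constant is $2$. The bound $3/2$ comes from an entropic form of symplectic non-squeezing.
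\end{abstract}

\section{Introduction}

A basic question about the optical fiber is whether its nonlinearity can ever help. Yousefi, Kramer and Kschischang \cite{ykk,kyk} proved that a discretized stochastic nonlinear Schr\"odinger (NLS) channel has capacity at most $\log(1+\snr)$ per mode, the capacity of the linear channel. Their proof uses the conservation of power and of phase-space volume, and it counts every mode that the field can occupy.

A transmitter and a receiver, however, cover a fixed band, while the field between them spreads beyond it. In \cite[Remark~1]{ykk} the rate is normalized by the largest bandwidth along the link, and it is argued that broadening raises neither the spectral efficiency nor the data rate. If the terminals use $n$ out of $m$ modes, the proof in \cite{ykk} bounds the rate per transmitted mode by $\frac mn\log(1+\frac nm\snr)$, whose pre-log $m/n$ can be arbitrarily large. This leaves open whether a conservative nonlinear fiber can outperform a linear fiber between the same terminals, and by how much.

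We answer both questions for the finite-mode model when the dispersion may vary freely with frequency and distance. Let $C$ be the capacity per transmitted mode, maximized over the dispersion map separately at each power $P$. Let $\Cw$ be the same quantity for a wideband receiver that sees all $m$ modes. For fixed fiber length, Kerr coefficient and noise level, we prove that
\begin{equation}
\sup_{n\le m}\,\limsup_{P\to\infty}\frac{C}{\log\snr}=\frac32,
\qquad
\sup_{n\le m}\,\limsup_{P\to\infty}\frac{\Cw}{\log\snr}=2.
\label{eq:main}
\end{equation}
In particular, for $n\ge10$ and large $m$, Kerr nonlinearity and all-pass filtering give a larger pre-log than the linear channel, although every mode is equally noisy at every point of the fiber. We also locate the onset of this gain. If the nonlinear phase shift grows as $\snr^\alpha$ with $0<\alpha\le1$, the two constants in \eqref{eq:main} become $\max\{1,\frac34(1+\alpha)\}$ and $1+\alpha$. For $\alpha<1/3$, the band-limited receiver obeys $C\le\log(1+\snr)+o(1)$.

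Earlier gains over the linear channel were found in other settings. The regenerative channels of Sorokina and Turitsyn \cite{sorokina} are not conservative. Neither is the perturbative model with pre-log $3$ in \cite{keykhosravi}. Kramer \cite[App.~G]{kramer} showed that spectral broadening increases capacity in a dispersion-free fiber with a wideband receiver and no noise along the link. A gain relative to the input bandwidth was also suggested in \cite{terekhov}; see \cite[Sec.~VI]{kyk}. For the continuous-space split-step model with distributed noise, Sefidgaran and Yousefi \cite{sefidgaran} achieved pre-log $1/2$. For a conservative fiber model with equal distributed noise on all modes, we know of no earlier pre-log above one, and of no earlier pre-log bound independent of $m/n$.

The constant $3/2$ comes from symplectic geometry. A Hamiltonian flow cannot shrink the shadow of a ball on one mode \cite{gromov}, and the linear version of this fact has the form of an uncertainty principle \cite{degosson}. Entropy ignores sets of small probability, and once such sets are discarded, folding removes the obstruction \cite{katok,sackel}. We show that the noise limits how finely the flow can fold. The resulting exponent matches the threshold $D\sim\hbar^{4/3}$ for quantum--classical correspondence under diffusion $D$, due to Hern\'andez, Ranard and Riedel \cite{hrr}, and our construction uses the same squeezing scales as theirs. All arguments here are classical.

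Logarithms are natural and $j=\sqrt{-1}$. The complex conjugate is $v^*$ and the conjugate transpose is $v^\dagger$. We identify $v=(x+jp)/\sqrt2$ with its position and momentum $(x,p)\in\Reals^2$, and take differential entropies in these coordinates. A Hamiltonian $H$ generates $\dot v=-j\,\partial H/\partial v^*$. In real coordinates this is the vector field $\Omega\nabla H$, where $\Omega$ is the standard symplectic matrix.

\section{Channel Model and Main Results}

The Fourier coefficients $Q=(Q_0,\dots,Q_{m-1})$ of a periodic signal evolve over $0\le z\le L$ by
\begin{equation}
\der Q_k=-j\Bigl(\beta_k(z)Q_k+\gamma\sum_{a+b=c+k}Q_aQ_bQ_c^*\Bigr)\der z+\sigma\,\der W_k .
\label{eq:model}
\end{equation}
All indices lie in $\{0,\dots,m-1\}$, and $\gamma>0$. The $W_k$ are independent circular complex Brownian motions with $\E|W_k(z)|^2=z$. A \emph{dispersion map} $\beta$ is any family of real piecewise constant functions $\beta_k(z)$. The model of \cite{ykk} is the case in which $\beta_k$ is proportional to $k^2$ and independent of $z$. General all-pass responses are admitted in \cite[Sec.~V-B]{kyk}.

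The input satisfies $Q_k(0)=0$ for $k\ge n$ and $\E\norm{Q(0)}^2\le nP$. Let $\Pi$ be the projection onto the first $n$ modes, and define
\[
C=\frac1n\sup I\bigl(Q(0);\Pi Q(L)\bigr),\qquad
\Cw=\frac1n\sup I\bigl(Q(0);Q(L)\bigr),
\]
where the suprema are over inputs and dispersion maps. The signal-to-noise ratio and the nonlinear phase shift are
\[
\snr=\frac{P}{\sigma^2L},\qquad \phi=\gamma PL .
\]
If $\gamma$ were zero, both capacities would equal $\log(1+\snr)$.

\begin{theorem}[Upper Bounds]\label{thm:upper}
For each $m$ there is a constant $c$ such that, for $n\le m$, $\snr\ge3$ and $1\le\phi\le\snr^2$,
\begin{align}
C&\le\log(1+\snr)+\frac12\log\Bigl(1+c\sqrt{\phi^3/\snr}\,\log^2\snr\Bigr),\label{eq:ub1}\\
\Cw&\le\log(\phi\,\snr)+c.\label{eq:ub2}
\end{align}
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $n\ge4$, $0<\alpha\le1$ and $\delta>0$. For every sufficiently large fixed $m$, as $\snr\to\infty$ with $\log\phi/\log\snr\to\alpha$,
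\begin{align*}
\liminf\frac{C}{\log\snr}&\ge\Bigl(1-\frac3n\Bigr)\max\Bigl\{1,\frac34(1+\alpha)\Bigr\}-\delta,\\
\liminf\frac{\Cw}{\log\snr}&\ge\Bigl(1-\frac3n\Bigr)(1+\alpha)-\delta.
\end{align*}
\end{theorem}

For fixed $\gamma,\sigma,L$, the phase shift $\phi$ is proportional to $\snr$. Thus $\alpha=1$, and the two theorems give \eqref{eq:main}.

It is convenient to rescale. Put $\tau=\gamma Pz$, $\vartheta_k=\int_0^z\beta_k$ and $V_k=e^{j\vartheta_k}Q_k/\sqrt P$. Rotated noise is again Brownian, so \eqref{eq:model} becomes
\begin{equation}
\der V=b(\tau,V)\,\der\tau+\sqrt D\,\der B,\qquad 0\le\tau\le\phi,\qquad D=\frac1{\phi\,\snr}.
\label{eq:scaled}
\end{equation}
Here $B$ is a standard Brownian motion in $\Reals^{2m}$, $b=\Omega\nabla H$, and
\begin{equation}
H(\tau,v)=H_4\bigl(e^{-j\vartheta(\tau)}v\bigr),\qquad H_4(v)=\frac12\sum_{a+b=c+d}v_av_bv_c^*v_d^*,
\label{eq:H}
\end{equation}
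with the phases acting componentwise. The drift is orthogonal to $V$. Hence the process $\norm V$ has the same law as in the absence of drift.

The proofs run as follows. Without nonlinearity, the noise fills an area of order $D\phi$ in each mode. We show in Section~\ref{sec:upper} that the flow cannot reduce the effective area per received mode much below $\min\{D\phi,D^{3/4}\}$. In Section~\ref{sec:lower} we show that a dispersion map can make the fiber execute a program. The program spreads the data over many modes near the input. Near the output it cools some modes to area about $D^{3/4}$, writes the data on them, and returns them to the band.

\section{Upper Bounds}\label{sec:upper}

In this section $c$ denotes constants that depend only on $m$. We multiply the Hamiltonian by $\chi(\norm Q^2/R^2)$, where $\chi$ is a smooth compactly supported function equal to one near zero. The drift then has compact support and is still orthogonal to $V$. It satisfies
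\begin{equation}
\norm{\nabla b}\le c\norm v^2,\qquad \norm{\nabla^2b}\le c\norm v,
\label{eq:growth}
\end{equation}
uniformly in $R$, $\beta$ and the power used for rescaling. The outputs converge almost surely as $R\to\infty$, and mutual information is weakly lower semicontinuous. It therefore suffices to prove Theorem~\ref{thm:upper} with the cutoff, uniformly in $R$.

\subsection{Upper Bound on the Output Entropy}

As in \cite{ykk}, $\E\norm{Q(L)}^2\le nP+m\sigma^2L$. The maximum entropy theorem gives
\begin{equation}
\frac1nh\bigl(\Pi Q(L)\bigr)\le\log(2\pi e\sigma^2L)+\log\Bigl(\snr+\frac mn\Bigr).
\label{eq:out}
\end{equation}

\subsection{Lower Bound on the Conditional Entropy}

The entropy power inequality, as used in \cite{ykk}, controls the joint entropy of all modes. For a subset of the modes we use the following property of the Kalman--Bucy equation.

\begin{lemma}[Linear Non-Squeezing]\label{lem:linear}
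Let $A(\tau)$ be a bounded real $2m\times2m$ matrix function with $A\Omega+\Omega A^T=0$, and let $d,\kappa>0$. There is a positive definite $2n\times2n$ matrix $\Sigma_n$ with
\[
(\det\Sigma_n)^{\frac1{2n}}\ge\frac{d\phi}{\sqrt{1+d\kappa\phi^2}}
\]
and the following property. For each $u\in\Reals^{2n}$ there is a Lipschitz path $g$ with $g(0)=0$, $\Pi g(\phi)=u$ and
\[
\int_0^\phi\Bigl(\frac1d\norm{\dot g-Ag}^2+\kappa\norm g^2\Bigr)\der\tau=u^T\Sigma_n^{-1}u .
\]
\end{lemma}

\begin{proof}
Let $\dot\Sigma=A\Sigma+\Sigma A^T+dI-\kappa\Sigma^2$ with $\Sigma(0)=0$. The solution exists and is positive definite for all $\tau>0$. Put $\Sigma_n=\Pi\Sigma(\phi)\Pi^T$.

Let $\dot\lambda=-(A-\kappa\Sigma)^T\lambda$ with $\lambda(\phi)=\Pi^T\Sigma_n^{-1}u$, and set $g=\Sigma\lambda$. Then $\dot g=Ag+d\lambda$, and the derivative of $\lambda^Tg$ is $d\norm\lambda^2+\kappa\norm g^2$. Integrating gives the stated identity.

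For the determinant, let $\nu(\tau)=\sqrt{d/\kappa}\tanh(\sqrt{d\kappa}\,\tau)$, so that $\dot\nu=d-\kappa\nu^2\ge0$. Consider the Hermitian matrix $Z=\Sigma+j\nu\Omega$. From $A\Omega+\Omega A^T=0$ and $(j\Omega)^2=I$ we obtain
\[
\dot Z=FZ+ZF^\dagger+\dot\nu\,(I+j\Omega),\qquad F=A-\frac\kappa2Z+j\kappa\nu\Omega .
\]
Since $I+j\Omega\ge0$ and $Z(0)=0$, variation of constants gives $Z\ge0$. Restricting to the first $n$ modes and conjugating, we have $\Sigma_n\pm j\nu(\phi)\Omega\ge0$. The eigenvalues of $j\nu(\phi)\Sigma_n^{-1/2}\Omega\Sigma_n^{-1/2}$ thus lie in $[-1,1]$, so $\det\Sigma_n\ge\nu(\phi)^{2n}$. Finally, $\tanh\theta\ge\theta/\sqrt{1+\theta^2}$.
\end{proof}

\begin{lemma}[Entropic Non-Squeezing]\label{lem:camel}
In \eqref{eq:scaled}, let $V(0)$ be deterministic with $\norm{V(0)}\le1$, and let $D\le1/2$ and $1\le\phi\le D^{-2/3}$. Then
\[
\frac1nh\bigl(\Pi V(\phi)\bigr)\ge\log(2\pi eD\phi)-\frac12\log\Bigl(1+c\,\phi^2\sqrt D\,\log^2\frac1D\Bigr).
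\]
\end{lemma}

\begin{proof}
\emph{Side information.} Divide $[0,\phi]$ into $\lceil\phi\rceil$ equal intervals $[\tau_i,\tau_{i+1}]$, whose length lies in $[\frac12,1]$. Let
\[
Y_i=V(\tau_i)+D^{1/4}G_i,
\]
with independent standard Gaussian vectors $G_i$. Conditioning reduces entropy, so it suffices to bound $h(\Pi V(\phi)\mid Y)$. Write $\E_y$ for expectation given $Y=y$. The conditional law of the path has a bounded density with respect to its unconditional law, proportional to $\exp(-\sum_i\norm{V(\tau_i)-y_i}^2/(2\sqrt D))$.

\emph{Fisher information.} We shift the path, as in the Bobrovsky--Zakai bound \cite{bz}. Fix $y$ and a deterministic Lipschitz path $g$ with $g(0)=0$. Put $f_s=s\dot g-b(V+sg)+b(V)$. By Girsanov's theorem, $\E_yF(V-sg)=\E_y[F(V)e^{-U_s}]$ for bounded functionals $F$, where
\[
U_s=\frac1{\sqrt D}\int f_s\cdot\der B+\frac1{2D}\int\norm{f_s}^2\der\tau
+\frac1{2\sqrt D}\sum_i\Bigl(\norm{V(\tau_i)+sg(\tau_i)-y_i}^2-\norm{V(\tau_i)-y_i}^2\Bigr).
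\]
All spatial derivatives of $b$ are bounded, so we may differentiate in $s$ at zero. Let $u=\Pi g(\phi)$. For a test function $\psi$, one derivative gives
\[
\E_y\bigl[u\cdot\nabla\psi(\Pi V(\phi))\bigr]=\E_y\bigl[\psi(\Pi V(\phi))\,U_0'\bigr].
\]
Two derivatives with $F=1$ give $\E_y(U_0')^2=\E_yU_0''$. Hence the Fisher information matrix $\mathcal J_y$ of $\Pi V(\phi)$ given $Y=y$ satisfies
\begin{equation}
u^T\mathcal J_yu\le\E_yU_0''=\frac1D\E_y\!\int\norm{\dot g-Ag}^2\der\tau+\frac1{\sqrt D}\Bigl(\sum_i\norm{g(\tau_i)}^2-\E_y\!\int g^T\der\Gamma\,g\Bigr).
\label{eq:fisher}
\end{equation}
Here $A(\tau)=\nabla b(\tau,V(\tau))$, and $\Gamma(\tau)=\sum_l\int_0^\tau\nabla^2b_l\,\der B_l$ is a matrix martingale.

Put $\bar A=\E_yA$ and $f=\dot g-\bar Ag$. Because $b$ is Hamiltonian, $\bar A\Omega+\Omega\bar A^T=0$. Let $\hat A(\tau)$ be a matrix determined by $y$, to be chosen below, and define
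\[
\Delta_y=\E_y\sup_\tau\norm{A-\hat A}^2,\qquad a_y=\E_y\sup_\tau\norm A,\qquad
\mu_y=\E_y\max_i\sup_{\tau_i\le\tau\le\tau_{i+1}}\norm{\Gamma(\tau)-\Gamma(\tau_i)}.
\]
The mean minimizes the mean square error, so $\E_y\norm{\dot g-Ag}^2\le\norm f^2+\Delta_y\norm g^2$.

On each interval, $\sup\norm g^2\le2\int(\norm g^2+\norm g\norm{\dot g})$. Integrate the stochastic integral in \eqref{eq:fisher} by parts on each interval, and use $\norm{\dot g}\le\norm f+a_y\norm g$. The bracket in \eqref{eq:fisher} is then at most
\[
c(1+\mu_y)\int\bigl(\norm g^2+\norm g\norm{\dot g}\bigr)\le\int\norm f^2+c(1+\mu_y^2+a_y^2)\int\norm g^2 .
\]
Consequently $u^T\mathcal J_yu\le\int(\norm f^2/d+\kappa_y\norm g^2)$ for every such $g$, with
\[
d=\frac D{1+\sqrt D},\qquad \kappa_y=\frac{\Delta_y}D+\frac{c(1+\mu_y^2+a_y^2)}{\sqrt D}.
\]
Lemma~\ref{lem:linear}, applied to $\bar A$, gives $\mathcal J_y\le\Sigma_n^{-1}$. Stam's inequality $h\ge\frac12\log\det(2\pi e\mathcal J^{-1})$ \cite{stam} and Jensen's inequality now yield
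\begin{equation}
\frac1nh\bigl(\Pi V(\phi)\mid Y\bigr)\ge\log(2\pi e\,d\phi)-\frac12\log\bigl(1+D\phi^2\,\E\kappa_Y\bigr).
\label{eq:stam}
\end{equation}

\emph{Size of $\kappa_Y$.} Consider the event that $\sup\norm V\le c$, and that all $\norm{G_i}$ and all increments of $B$ and $\Gamma$ within the intervals are at most $c\log(1/D)$. Since $D\phi\le D^{1/3}$, Gaussian tails and the exponential martingale inequality show that its complement has probability $O(D^k)$ for every $k$. By \eqref{eq:growth} and Cauchy--Schwarz, the complement contributes $O(D)$ to each expectation below.

On this event, all $\norm{Y_i}$ are bounded by a constant $c'$. On the $i$th interval, let $\hat A$ be $\nabla b$ along the noiseless solution started from $y_i$ if $\norm{y_i}\le c'$, and zero otherwise. Gronwall's inequality gives $\norm{A-\hat A}\le cD^{1/4}\log(1/D)$ on the event. Therefore
\[
\E\Delta_Y\le c\sqrt D\log^2\frac1D,\qquad \E\mu_Y^2\le c\log^2\frac1D,\qquad \E a_Y^2\le c,
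\]
and $\E\kappa_Y\le cD^{-1/2}\log^2(1/D)$. Substitute this in \eqref{eq:stam}. The factor $1+\sqrt D$ in $d$ is absorbed into $c$, because $\phi\ge1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ub1}]
Given $Q(0)=q$, rescale with the power $\lambda P$ in place of $P$, where $\lambda=1+\norm q^2/P$. This replaces $(\phi,D)$ by $(\lambda\phi,D/\lambda^2)$. The hypotheses of Lemma~\ref{lem:camel} hold, since $\lambda\phi\le(\lambda\snr)^2$. With $\theta=\sqrt{\phi^3/\snr}$, we obtain
\[
\frac1nh\bigl(\Pi Q(L)\mid Q(0)=q\bigr)\ge\log(2\pi e\sigma^2L)-\frac12\log\bigl(1+c\theta\lambda\log^2(\lambda\snr)\bigr).
\]
Now average over the input, using $\E\lambda\le n+1$. By Jensen's inequality, the inputs with $\lambda\le\snr$ contribute at most $\log(1+c\theta\log^2\snr)$ to the mean of the last logarithm. For $\lambda>\snr$, that logarithm is at most $c\log\lambda\le c\lambda\log(\snr)/\snr$. Combining with \eqref{eq:out} gives \eqref{eq:ub1} with an extra term $c\log(\snr)/\snr$. Since $\theta\ge\snr^{-1/2}$, this term is absorbed by enlarging $c$.
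\end{proof}

\begin{remark}[Symplectic Structure versus Volume]
If no side information is given, the bracket in \eqref{eq:fisher} vanishes. The same proof then gives the dimension-free inequality
\[
\frac1nh\bigl(\Pi V(\phi)\bigr)\ge\log(2\pi eD\phi)-\frac12\log\Bigl(1+\phi^2\sup_\tau\norm{\E(A-\E A)^T(A-\E A)}\Bigr).
\]
Volume preservation does not imply this. The divergence-free field $(-v_0,v_1)$ on two modes has a constant Jacobian, yet it keeps the variance of the first mode below $D/2$ for all $\phi$.
\end{remark}

\subsection{The Wideband Receiver}

\begin{proof}[Proof of \eqref{eq:ub2}]
Given $Q(0)=q$, let $i=\lceil\log_2(1+\norm q^2/P)\rceil$ and rescale with the power $2^iP$. The noise level becomes $D_i=4^{-i}D$. Round the rescaled input $v$ to a point $\hat v$ of the grid of spacing $\sqrt{D_i}$ in $\Reals^{2n}$. For each $i$ there are at most $(c/D_i)^n$ such points. Since $\E i\le c$, the pair $(i,\hat v)$ has entropy at most $n\log(1/D)+c$.

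The path $V(\tau)+\max\{1-\tau,0\}(\hat v-v)$ starts at $\hat v$ and has the same endpoint as $V$. It solves \eqref{eq:scaled} with an additional drift on $[0,1]$ of norm at most $c(1+\norm V^2)\sqrt{D_i}$. By Girsanov's theorem, the relative entropy of the output law for $v$ with respect to that for $\hat v$ is at most $c$. Hence $I(Q(0);Q(L)\mid i,\hat v)\le c$. The chain rule and $1/D=\phi\,\snr$ give \eqref{eq:ub2}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix $\eta>0$, small in terms of $\alpha$ and $\delta$, and put
\[
\Lambda=\lceil D^{-\eta}\rceil,\qquad \epsilon=\Lambda\sqrt D,\qquad \omega=\sqrt{D\phi}=\snr^{-1/2}.
\]
All statements in this section hold for sufficiently small $D$. Constants in $O(\cdot)$ may depend on $n,m,\alpha,\eta$. We write $\poly$ for a quantity bounded by $\Lambda^c$ with an \emph{absolute} constant $c$, and $f\lesssim g$ for $|f|\le\poly\,g$. Since $\omega=D^{1/(2+2\alpha)+o(1)}$ and $\alpha\le1$, we have $\omega\lesssim D^{1/4}$.

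\subsection{Dispersion as a Control}

Averaging \eqref{eq:H} over uniform phases $\vartheta$ leaves
\[
H_0=\Bigl(\sum_k|v_k|^2\Bigr)^2-\frac12\sum_k|v_k|^4 .
\]
Averaging against the density $1+u\cos(\vartheta_0+\vartheta_{l+1}-\vartheta_1-\vartheta_l)$ retains one four-wave mixing term as well. We call a \emph{control} any piecewise constant choice among the Hamiltonians
\begin{equation}
H_0+\sum_{k\ge2}u_k|v_k|^2+2u\,\Re(v_0v_{l+1}v_1^*v_l^*),\qquad |u|,|u_k|\le1,\quad 2\le l\le m-2.
\label{eq:control}
\end{equation}

Every control is a limit of dispersion maps. Take piecewise linear phase paths that oscillate ever faster, with occupation measures converging to the densities above, and add the dispersion $u_k$. In the frame of the fast phases, the coefficients of the Hamiltonian are bounded and converge weakly in $\tau$ to those of \eqref{eq:control}. For a fixed noise path, the solutions converge uniformly, by the Arzel\`a--Ascoli theorem and uniqueness. By lower semicontinuity, the mutual information obtained with a control is at most $nC$, or $n\Cw$ for the wideband receiver. It thus suffices to construct controls.

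Modes $0$ and $1$ serve as pumps. Write $v_i=\sqrt{I_i}\,e^{j\theta_i}$ for $i=0,1$, and set
\[
w_k=v_ke^{-j((1-k)\theta_0+k\theta_1)}\quad(k\ge2),\qquad N=\sum_{k\ge2}|w_k|^2,\qquad M=\sum_{k\ge2}k|w_k|^2 .
\]
Define $J=(J_0,J_1)$ by
\begin{equation}
I_0=1+J_0+M-N,\qquad I_1=1+J_1-M .
\label{eq:pumps}
\end{equation}
The total power is $2+J_0+J_1$, and $\sum_kk|v_k|^2=1+J_1$. The $w_k$ are canonical coordinates that Poisson commute with $J$. Each Hamiltonian \eqref{eq:control} is a function of $J$ and of the matrix $ww^\dagger$, and it conserves $J$ and $N$.

\begin{lemma}[Controllability to Any Order]\label{lem:control}
Let $m\ge5$ and $K\ge2$. Let $\mathcal B$ be a bounded set of real-valued polynomials of degree at most $K$ in the entries of $ww^\dagger$. There is $\tau_0>0$ such that each $F\in\mathcal B$ has a control of duration exactly $\tau_0$ with the following property. Its noiseless action on $ww^\dagger$ differs from the time-one flow of $F$ by $O((N+|J|)^K)$ as $(w,J)\to0$, uniformly over $\mathcal B$.
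\end{lemma}

The proof is in the Appendix. We call such a control a \emph{step}.

\subsection{Gates and Storage in the Presence of Noise}

Mode $2$ serves as a phase reference, with a small amplitude $\rho$ chosen below. The \emph{registers} are the canonical coordinates
\[
\zeta_k=\frac{w_kw_2^*}{\rho|w_2|}=\frac{x_k+jp_k}{\sqrt2},\qquad 3\le k<m .
\]
The transmitter sends $v_0=v_1=1$, $v_2=\rho$, and $v_k=\rho\zeta_k$ for $3\le k<n$. This meets the power constraint when $\norm\zeta\le1$. The band-limited receiver can compute the registers $3\le k<n$, and the wideband receiver can compute all of them.

A \emph{gate} is the time-one flow of a real polynomial in $(x,p)$ of degree at most three, with coefficients bounded by one. Such gates are familiar from continuous-variable quantum computation \cite{lloyd}. A \emph{program} is a sequence of at most $\phi/\Lambda$ gates, interrupted by one waiting period.

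\begin{lemma}[Execution of Programs]\label{lem:gates}
For a suitable $\rho$, every program is executed by a control on $[0,\phi]$, in the following sense. With probability tending to one, uniformly in the input, and for as long as $\norm\zeta\le\Lambda^{-1/2}$ along the flows:
\begin{enumerate}
\item the registers start within $\epsilon$ of their intended values;
\item each gate maps the current state to within $\epsilon$ of its ideal image;
\item the waiting period moves the state by at most $\Lambda\omega$.
\end{enumerate}
All gates have the same duration.
\end{lemma}

\begin{proof}
Let $K_0=\lceil1/\eta\rceil+1$, $K_1=3(K_0+1)$ and $\rho=\Lambda^{-1/(4K_1+4)}$. Fix $K\ge K_1$, depending only on $\eta$, such that $\rho^{2K}\le D$.

The controls conserve $J$ and $N$. By It\^o's formula and the exponential martingale inequality, these quantities change by $O(\omega\log\frac1D)$ over the whole link, with probability tending to one. Thus $N+|J|=O(\rho^2)$, and $\tilde w=w/\rho$ satisfies $|\tilde w_2|^2=1+O(1/\Lambda)$. Also with probability tending to one, the increments of $B$ within all $O(\phi)$ steps are at most $\log\frac1D$. By Gronwall's inequality and Lemma~\ref{lem:control}, each step then has error $O(\sqrt D\log\frac1D)$ in $ww^\dagger$.

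\emph{Gates.} In the Hamiltonian of a gate, substitute $\zeta_k=\tilde w_k\tilde w_2^*/|\tilde w_2|$. Replace $1/|\tilde w_2|$ by its Taylor polynomial of order $K_0$ in $|\tilde w_2|^2-1$. This changes the vector field by $O(D)$. It produces a polynomial $F$ of degree at most $K_1$ in $\tilde w\tilde w^\dagger$, with bounded coefficients.

The same flow in the variable $w$ has Hamiltonian $\rho^2F(w/\rho)$. Split it into $\lceil\rho^{-2K_1}\rceil$ equal parts. Each part has bounded coefficients and is realized by one step. The flow of $F$ is uniformly Lipschitz in the region considered, so the total error in $\tilde w\tilde w^\dagger$, and hence in $\zeta$, is
\[
O\Bigl(\rho^{-2K_1-2}\sqrt D\log\frac1D\Bigr)=O\Bigl(\sqrt{\Lambda D}\log\frac1D\Bigr)\le\epsilon .
\]
A gate lasts $O(\sqrt\Lambda)$, so all the gates together occupy a length $o(\phi)$.

\emph{Waiting.} Fill the rest of the link with steps for the zero Hamiltonian. Within one step, apply It\^o's formula to the value that $ww^\dagger$ would reach at the end of the step under noiseless evolution from the current state. The step changes $ww^\dagger$ by $O(D)$ plus a martingale increment with quadratic variation $O(D)$. Sum over $O(\phi)$ steps, stopping if the bound on $N+|J|$ fails. The total change is $O(\omega\log\frac1D)$ with probability tending to one. The change in $\zeta$ is $O(\rho^{-2}\omega\log\frac1D)\le\Lambda\omega$.

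A length less than $\tau_0$ may be left over. Place it at the input, with Hamiltonian $H_0$. It rotates each mode by an angle known to the transmitter, which compensates in advance. Its noise contributes less than $\epsilon$.
\end{proof}

\subsection{Cooling a Register}

A register is at \emph{level} $\ell$ if $|x|\le\ell$ and $|p|\le\ell^2$. It then occupies an area of order $\ell^3$. The next lemma lowers the level as long as $\ell^2$ is well above the gate error. This is the source of the area $D^{3/4}$.

\begin{lemma}[Cooling]\label{lem:cool}
There is an absolute integer constant $c_1$ with the following property. Suppose that $\Lambda^{c_1}\epsilon\le\ell^2$ and $\ell\le\Lambda^{-c_1}$, and that three registers, with an arbitrary joint law, are at level $\ell$. Then some sequence of $\Lambda^{c_1}$ gates, each executed with error at most $\epsilon$, brings the first register to level $\frac12\ell\Lambda^{-1/4}$ with probability at least $1-2/\Lambda$. The three registers remain smaller than $1/\Lambda$ throughout.
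\end{lemma}

\begin{proof}
Label the registers $1,2,3$ and use the normalized coordinates $\xi=x/\ell$, $\pi=p/\ell^2$.

\emph{Elementary operations.} A cubic form $F(x)$ acts by $p\mapsto p-\nabla F(x)$, which is exactly $\pi\mapsto\pi-\nabla F(\xi)$. Bounded translations of $(\xi,\pi)$ are also gates. A quarter turn of one pair $(\xi,\pi)$ is obtained by squeezing both scales to $\ell^{3/2}$ with the Hamiltonian $xp$, rotating, and undoing the squeeze. This takes $O(\log\frac1D)$ gates, and all intermediate scales lie in $[\ell^2,\ell]$. Each of these operations therefore has normalized error at most $\Lambda\epsilon/\ell^2\le\Lambda^{1-c_1}$.

\emph{Trigonometric shears.} We use a closed loop of controlled displacements, as in \cite{wang}. Let $\theta=k_1\xi_1+k_2\xi_2$ with $k\in\Reals^2$, and let $Z=(\xi_3+j\pi_3)/\sqrt2$. The time-one flow $\mathcal R$ of $\theta|Z|^2$ multiplies $Z$ by $e^{-j\theta}$ and subtracts $k|Z|^2$ from $(\pi_1,\pi_2)$. Let $\mathcal T_a$ translate $Z$ by $a\in\Complex$. Then $\mathcal C_a=\mathcal R^{-1}\mathcal T_a\mathcal R$ adds $ae^{j\theta}$ to $Z$ and adds $k(|Z+ae^{j\theta}|^2-|Z|^2)$ to $(\pi_1,\pi_2)$.

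Apply $\mathcal C_a,\mathcal T_1,\mathcal C_{-a},\mathcal T_{-1}$ in this order. This restores $Z$ and adds $-2k\,\Re(ae^{j\theta})$ to $(\pi_1,\pi_2)$. It is therefore exactly the flow of $2\Im(ae^{j\theta})$. Composing such loops gives the flow of any trigonometric polynomial in $(\xi_1,\xi_2)$.

Suppose that the number of terms, the frequencies, the coefficients and the initial state are all $\poly$. Divide each $\mathcal R^{\pm1}$ into $\Lambda^{i}$ equal slices. Replace each slice by the successive flows of its two cubic parts, proportional to $\theta\xi_3^2$ and $\theta\pi_3^2$; the second uses quarter turns. The error per slice is $\poly\Lambda^{-2i}$.

From any point of the ideal sequence, the remainder consists of boundedly many partial flows $\mathcal R^{\pm1}$ and translations, followed by one trigonometric shear. Its Lipschitz constant near the trajectory, and the size of the trajectory, are thus $\poly$ independently of $i$. The total error is at most
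\[
\poly\bigl(\Lambda^{-i}+\Lambda^{i+1-c_1}\bigr).
\]
Choosing first $i$ and then $c_1$ as large absolute constants makes this at most $\Lambda^{-3}$, with $o(\Lambda^{c_1})$ gates.

Now let $F(\xi_1,\xi_2)$ be smooth on a square of side $O(\Lambda)$, with derivatives up to order six bounded by $\poly$. Cut it off, extend it periodically and truncate its Fourier series. With $\poly$ terms, this approximates $\nabla F$ within $\Lambda^{-3}$. Hence the flow of $F$ can be realized within $\Lambda^{-2}$. Using quarter turns, the same holds for functions of $(\xi_1,\pi_2)$ or of $(\xi_2,\pi_1)$.

\emph{Folding.} The last step is a form of multiple symplectic folding; see \cite{katok,sackel}. By averaging, there is an offset $o\in[0,1)$ such that, with probability at least $1-2/\Lambda$, the number $\Lambda\xi_1+o$ is at distance at least $1/\Lambda$ from the integers. Assume that this occurs, and put $q=\lfloor\Lambda\xi_1+o\rfloor$.

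Let $g_1(\xi)$ be the staircase $4\lfloor\Lambda\xi+o\rfloor$, smoothed within distance $1/(2\Lambda^2)$ of its jumps. Let $g_2$ be a smooth staircase equal to $q'/\Lambda$ on $|\xi-4q'|\le3/2$, for each integer $q'$. The flow of $g_1(\xi_1)\pi_2$ adds $4q$ to $\xi_2$. It leaves $\pi_1$ unchanged, because $g_1'(\xi_1)=0$. The flow of $-g_2(\xi_2)\pi_1$ then subtracts $q/\Lambda$ from $\xi_1$ and again leaves $\pi_1$ unchanged. The error of the first flow is too small to move $\xi_2$ off its flat piece of $g_2$. Including errors,
\[
|\xi_1|\le2/\Lambda,\qquad|\pi_1|\le2 .
\]
Finally, stretch $x_1$ and shrink $p_1$ by the factor $16\sqrt\Lambda$. This gives the stated level. Pad the sequence with identity gates to length $\Lambda^{c_1}$. The registers never exceed $\poly\,\ell$, which is below $1/\Lambda$ if $c_1$ is large.
\end{proof}

\subsection{The Coding Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
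The transmitter sets each of its $n-3$ registers to an independent uniform point of a square grid in $[-1/\Lambda,1/\Lambda]^2$. Suppose that the receiver recovers all coordinates with error $\lesssim s$, with probability tending to one. Then a grid of spacing $\poly\,s$ is decodable. By Fano's inequality, the rate per mode is at least
\[
(1-o(1))\Bigl(1-\frac3n\Bigr)\Bigl(\log\frac1{s^2}-c\eta\log\frac1D\Bigr)
\]
with an absolute constant $c$. Moreover $\log\frac1D=(1+\alpha+o(1))\log\snr$. It therefore suffices to achieve $s=\sqrt D$ with the wideband receiver, and with the band-limited receiver $s=\omega$ for $\alpha\le1/3$ and $s=D^{3/8}$ for $\alpha>1/3$.

The value $s=\omega$ is achieved by the program with no gates. In the other two programs, the number of registers depends only on $n$ and $\eta$, which determines how large $m$ must be. All registers will remain $O(1/\Lambda)$, as Lemma~\ref{lem:gates} requires.

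\emph{Modulation.} For each data register $(x,p)$, take an empty register $(x',p')$ and apply the gate $pp'$. This copies $p$ to $x'$ and changes $x$ by $O(\epsilon)$. All the data are now held in positions.

We expand the bandwidth by phase modulation, the classical way of trading bandwidth for accuracy \cite{shannon}. To \emph{modulate} a position $x_1$, take two empty registers, labeled $2$ and $3$. Translate $x_2$ to $1/\Lambda$, and apply $t$ times the gate
\begin{equation}
x_1(x_2p_3-x_3p_2).
\label{eq:pm}
\end{equation}
The ideal gate fixes $x_1$, rotates $x_2+jx_3$ and $p_2+jp_3$ by the angle $x_1$, and subtracts $x_2p_3-x_3p_2$ from $p_1$. We use $O(t)$ gates before the waiting period, so $x_1$ and the unused registers drift by $O(t\epsilon)$. Consequently
\begin{equation}
x_2+jx_3=\Lambda^{-1}e^{jtx_1}+O(t^2\epsilon),
\label{eq:clock}
\end{equation}
and the momenta change by $O(t^2\epsilon)$.

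\emph{Wideband receiver.} Take $t=\Lambda^2$. Modulate each data position, then modulate the two new positions, and continue to a binary tree of depth $\lceil1/\eta\rceil$. Then wait. The $O(\Lambda^2)$ gates are fewer than $\phi/\Lambda$ for small $\eta$.

The receiver reads every position with error $O(\Lambda\omega)$, and refines these readings from the leaves to the root. Suppose that the two children of a node are known within $\Delta$. Then \eqref{eq:clock} determines the node modulo $2\pi/t$ within $O(\Delta/\Lambda+\Lambda^3\epsilon)$. Its direct reading removes the ambiguity, since $t\Lambda\omega\to0$. After $\lceil1/\eta\rceil$ levels, the error is $O(\Lambda^3\epsilon)\lesssim\sqrt D$.

\emph{Band-limited receiver.} Let $\alpha>1/3$, $s=D^{3/8}$ and $t=\lceil\omega/s\rceil$. Then $t$ grows as a positive power of $1/D$, so $t\ge\Lambda$ for small $\eta$. From $\omega\lesssim D^{1/4}$ we get
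\begin{equation}
t\lesssim D^{-1/8},\qquad t\epsilon\lesssim s,\qquad t^2\epsilon\lesssim\omega,\qquad t\omega\lesssim D^{1/8},\qquad t^2\omega^3\lesssim s .
\label{eq:sizes}
\end{equation}
Modulate each data position once, and wait. Three operations follow near the output.

First, we demodulate. Let $X$ be a transmitted coordinate and $X'$ the value of its position $x_1$ after the waiting period, so that $X-X'\lesssim\omega$. Apply the inverse of \eqref{eq:pm} $t$ times. By \eqref{eq:clock} and \eqref{eq:sizes},
\[
x_1-X'\lesssim s,\qquad x_2+jx_3-\Lambda^{-1}e^{jt(X-X')}\lesssim\omega,
\]
while $p_1$ changes by $\lesssim t\omega$. Now apply the gate $(\Lambda/t)x_3p_1$, which adds $(\Lambda/t)x_3$ to $x_1$. Expanding the sine gives
\[
x_1-X\lesssim s+\omega/t+t^2\omega^3\lesssim s .
\]

Second, we prepare cold registers. The unused registers are bounded by some $\omega'$ with $\omega\le\omega'\lesssim\omega$. Squeezing them by the factor $\omega'^{-1/3}$ puts them at level $\ell_0/2$, where $\ell_0=4\omega'^{2/3}$. Because $\alpha>1/3$, we have $\ell_0^2>\Lambda^{c_1+2}\epsilon$ and $\ell_0\le\Lambda^{-c_1}$ for small $\eta$.

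Apply Lemma~\ref{lem:cool} to disjoint triples of these registers, then to triples of the cooled registers, and so on, at the levels $\ell_i=\ell_0\Lambda^{-i/4}$. Stop at the first level with $\ell_i^2\le\Lambda^{c_1+2}\epsilon$. There are at most $\lceil1/\eta\rceil$ rounds, so $3^{\lceil1/\eta\rceil}$ registers suffice for each cold one. The offsets are chosen in order, each for the law of the state at its stage; they do not affect any duration. The total failure probability is $O(1/\Lambda)$.

Meanwhile, idle registers drift by $O(\Lambda^{c_1}\epsilon)$. This is $o(\ell_i^2)$ at every level used, so the factor $\frac12$ in Lemma~\ref{lem:cool} absorbs it. It is also smaller than $s$. Squeezing each final register back to equal scales gives $n-3$ registers with
\[
|x|,|p|=O(\ell_i^{3/2})\lesssim D^{3/8}.
\]

Third, we write the data. Let $x_1$ and $x_1'$ be the demodulated positions that hold the two coordinates of one symbol, and let $(x,p)$ be a cold register. The gate $x_1p$ adds $x_1$ to $x$, and the gate $-x_1'x$ adds $x_1'$ to $p$. Apart from this, they change only the momenta conjugate to $x_1$ and $x_1'$. Finally, swap $(x,p)$ into one of the registers $3\le k<n$ with $O(1)$ quadratic gates. The receiver reads both coordinates with error $\lesssim s$.

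The number of gates is $\lesssim D^{-1/8}$, whereas $\phi\ge D^{-1/4}$. Hence Lemma~\ref{lem:gates} applies, and the proof is complete.
\end{proof}

\begin{remark}[Scope of the Lower Bounds]
Theorem~\ref{thm:lower} is consistent with the bound of \cite{ykk}, because the rate divided by all $m$ modes remains below $\log(1+\snr)$. It shows that the data rate between given terminals can nevertheless increase. It is an existence result. The dispersion maps depend on the power, are very large, and vary rapidly, and the construction uses $m=n\,e^{O(1/\eta)}$ modes. No gain is claimed for a uniform fiber with quadratic dispersion, although Theorem~\ref{thm:upper} applies to its discretization.
\end{remark}

\section{Conclusion}

In the finite-mode NLS channel with unrestricted, power-dependent dispersion management, spectral broadening can raise the pre-log above that of the linear channel. The supremum over $n$ and $m$ is $3/2$ when the receiver has the bandwidth of the transmitter, and $2$ when it sees every mode. In the first case, a gain in pre-log requires a nonlinear phase shift growing faster than $\snr^{1/3}$. These limits are taken at fixed $n$ and $m$. The limit of infinite signal period at fixed power is not addressed here.

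\appendix[Controllability to Any Order]

We prove Lemma~\ref{lem:control}. We first show that the controls generate all the required Hamiltonians under Poisson brackets. We then show that the term $H_0$, which cannot be switched off, is no obstacle.

\emph{The Lie algebra.} Put $d=m-2\ge3$. Consider real-valued polynomials in $J_0$, $J_1$ and the entries of $ww^\dagger$, each of these variables having degree one. The bracket of elements of degrees $i$ and $i'$ has degree $i+i'-1$, and polynomials in $J_0,J_1,N$ are central. Dividing by these central elements and by the terms of degree above $K$ gives a finite-dimensional Lie algebra
\[
\fg=\fg_1\oplus\dots\oplus\fg_K,\qquad\fg_1=\mathfrak{su}(d).
\]
Let $\cH_l$ be the space of real harmonic polynomials of bidegree $(l,l)$ in $(w,w^*)$. For $l\ge1$ these are nontrivial, pairwise inequivalent, absolutely irreducible representations of $SU(d)$. Every polynomial of bidegree $(l,l)$ is a harmonic one plus a multiple of $N$ \cite[Ch.~12]{rudin}. Thus $\fg_i$ is the direct sum of the spaces $\cH_l$, $1\le l\le i$, multiplied by the monomials of degree $i-l$ in $J_0,J_1,N$. In particular,
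\[
\fg_2=\cH_2\oplus J_0\cH_1\oplus J_1\cH_1\oplus N\cH_1,\qquad\{\fg_1,\fg_i\}=\fg_i .
\]

We also have $\{\fg_2,\fg_i\}=\fg_{i+1}$ for $i<K$. Indeed, the left side is $SU(d)$-invariant and contains $J_0\fg_i$, $J_1\fg_i$ and $N\fg_i$. It contains $\cH_{i+1}$ too, because the bracket of the complex harmonic polynomials $(w_2w_3^*)^2$ and $(w_3w_4^*)^i$ is a nonzero monomial, and so is not divisible by $N$.

\emph{The controls generate $\fg$.} Let $\fh$ be the subalgebra generated by the Taylor expansions of the Hamiltonians \eqref{eq:control}. It contains $H_0$, all $|w_k|^2$, and, by \eqref{eq:pumps},
\[
F_l=\sqrt{I_0I_1}\,\Re(w_{l+1}w_l^*)=\Bigl(1+\frac\lambda2\Bigr)\Re(w_{l+1}w_l^*)+\cdots,\qquad\lambda=J_0+J_1-N,
\]
where the omitted terms have degree at least three. The degree-one parts of these elements generate $\fg_1$. Let $\mathcal W$ be the space of degree-two parts of those elements of $\fh$ that have no degree-one part. It follows that $\mathcal W$ is an $SU(d)$-invariant subspace of $\fg_2$.

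Up to degree two, $\{F_l,\{F_l,|w_l|^2\}\}$ is a nonzero multiple of $(1+\lambda)(|w_l|^2-|w_{l+1}|^2)$. Subtracting the degree-one part shows that $\lambda\cH_1\subset\mathcal W$. Next, modulo central elements,
\[
H_0=(J_1-J_0+N)M-T,\qquad T=M^2+\frac12\sum_{k\ge2}|w_k|^4 .
\]
Write $T=T_2+NT_1$ modulo $N^2$, with $T_i\in\cH_i$. As a quadratic form in the variables $|w_k|^2$, $T$ is positive definite. It is therefore not divisible by $N$, and $T_2\ne0$. Applying the Laplacian $\sum_k\partial_{w_k}\partial_{w_k^*}$ gives
\[
(d+2)T_1=2\sum_{k\ge2}k^2|w_k|^2+2\Bigl(\sum_{k\ge2}k\Bigr)M\quad\text{modulo }N .
\]
Since $d\ge3$, the elements $M$ and $M-T_1$ are linearly independent modulo $N$. Now $\mathcal W$ contains
\[
H_0=(J_1-J_0)M+N(M-T_1)-T_2 .
\]
By Schur's lemma, $\mathcal W$ contains $\cH_2$, $(J_1-J_0)\cH_1$ and $N\cH_1$. Together with $\lambda\cH_1$, these span $\fg_2$. Iterated brackets then give elements of $\fh$ with any prescribed leading term of any degree. Hence $\fh=\fg$.

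\emph{Every group element is reachable.} Let $G$ be the simply connected group with Lie algebra $\fg$. Let $\mathcal S\subset G$ be the semigroup generated by the controls, run forward in time. We use two standard facts \cite{sj,js}. First, if the controls generate $\fg$ and $\{\fg,\fg\}=\fg$, the set reachable at any fixed positive time has nonempty interior. Second, a subsemigroup with nonempty interior in a compact connected Lie group is the whole group. Thus $\mathcal S$ maps onto $SU(d)$.

We continue by induction, following the argument for semidirect products in \cite{bjks}. Work modulo degrees above $i$, where $i\ge2$, and suppose that $\mathcal S$ maps onto the quotient by $\mathcal V=\exp\fg_i$. The subgroup $\mathcal V$ is a vector space. The group acts on it through $SU(d)$, with no nonzero fixed vector. The additive semigroup $\mathcal S\cap\mathcal V$ has an interior point $s_0$ in $\mathcal V$: multiply an interior point of $\mathcal S$ by an element of $\mathcal S$ that inverts it modulo $\mathcal V$.

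Suppose that a nonzero linear functional $\psi$ is nonnegative on $\mathcal S\cap\mathcal V$. For $g\in\mathcal S$, choose $g'\in\mathcal S$ with $gg'\in\mathcal V$. For $s\in\mathcal S\cap\mathcal V$ and every $k\ge1$,
\[
gs^kg'=k\,\mathrm{Ad}_g(s)+gg'\in\mathcal S\cap\mathcal V .
\]
Hence $\psi(\mathrm{Ad}_gs)\ge0$ for all $g\in SU(d)$. Its average over $SU(d)$ is zero, so $\psi(s)=0$. This contradicts the existence of an interior point.

The convex cone generated by $\mathcal S\cap\mathcal V$ is therefore all of $\mathcal V$. Write $-s_0=\sum_la_ls_l$ with $a_l\ge0$ and $s_l\in\mathcal S\cap\mathcal V$. The points $ks_0+\sum_l\lceil ka_l\rceil s_l$ stay bounded as $k\to\infty$, and $\mathcal S$ contains balls in $\mathcal V$ around them with radius proportional to $k$. So $\mathcal V\subset\mathcal S$. This completes the induction, and $\mathcal S=G$.

\emph{A common duration.} Take an interior point of the set reachable at time one, and follow it by a control that realizes its inverse. This shows that a neighborhood $\mathcal U$ of the identity is reachable at one fixed time $\tau_1$. Then $\mathcal U^k$ is reachable at time $k\tau_1$. These sets increase to $G$, so one of them contains the relatively compact set $\exp\mathcal B$. Let $\tau_0$ be the corresponding time.

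Finally, $\fg$ acts by Poisson brackets on polynomials in $(J,ww^\dagger)$ modulo degrees above $K$. Exponentiating this action gives the Taylor expansions of the corresponding flows. A control that realizes $\exp F$ in $G$ thus acts on $ww^\dagger$ as the time-one flow of $F$ does, through degree $K$. The durations and the Hamiltonians are uniformly bounded, so Taylor's theorem gives the stated uniform error. \hfill$\square$

\end{document}
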